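\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{axiom}{Axiom}[section]
\newtheorem{lemma}[axiom]{Lemma}
\newtheorem{proposition}[axiom]{Proposition}
\newtheorem{theorem}[axiom]{Theorem}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\widetilde O}
\newcommand{\wqap}{Wiener Max-QAP}
\newcommand{\wtree}{{\sc MaxWiener-Tree}}
\newcommand{\hd}{{\rm head}}
\newcommand{\bd}{{\rm body}}
\newcommand{\am}{{\rm amp}}
\newcommand{\tl}{{\rm tail}}

\title{{\bf A conditional superlinear lower bound for maximizing the Wiener index of a tree}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\c{C}ela, Schmuck, Wimer and Woeginger maximize the Wiener index over all $r$-vertex trees
with a given degree sequence in $O(r^2)$ time, and they ask whether $O(r\log r)$ or $O(r)$
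is possible.
We give a negative answer under the assumption that satisfiability of nondeterministic
branching programs of subexponential size cannot be decided exponentially faster than by
exhaustive search.

Under this assumption the problem cannot be solved in time $O(r^{1+c})$ for $c=10^{-8}$.
Nor can it be solved in time $O(r\,b^{1/2-\eps})$ for any $\eps>0$, where $b$ is the number
of vertices of degree at least three.
\end{abstract}

\medskip
\section{Introduction}
In the \emph{Quadratic Assignment Problem} (QAP) of Koopmans \& Beckmann \cite{KoBe} one
optimizes $\sum_{i,j}a_{\pi(i)\pi(j)}b_{ij}$ over all permutations $\pi$.
\c{C}ela, Schmuck, Wimer \& Woeginger \cite{CSWW} introduced the \emph{\wqap}, which asks to
maximize
\begin{equation}
\sum_{i=1}^n\sum_{j=1}^n \alpha_{\pi(i)}\,\alpha_{\pi(j)}\,|\beta_i-\beta_j|
\end{equation}
for integer weights $\alpha_i\ge0$ and integer points $\beta_i$.
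They proved it NP-hard, and they solved it by dynamic programming in time
$O(n^2\sum\alpha_i)$.
We study how far the running time of its main application can be lowered.

\subsection{Trees of maximum Wiener index}
The \emph{Wiener index} \cite{Wiener} of a tree adds up the distances of all vertex pairs.
Problem {\wtree} asks for its largest value over the trees with a given degree sequence of
length $r$.
Shi \cite{Shi} showed that the maximizers are caterpillars.
Their structure is studied by Wang \cite{Wang}, Zhang, Liu \& Han \cite{ZLH}, and
Sills \& Wang \cite{SW}, and a vertex-weighted version is treated by Goubko \cite{Goubko}.
Ordering the backbone of the caterpillar is a {\wqap} on equidistant points.
In this way \cite{CSWW} obtains an $O(r^2)$ algorithm, and poses the problem of reaching
$O(r\log r)$ or $O(r)$.

We know of no earlier superlinear lower bound for {\wtree}, conditional or not.
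The closest results are the conditional bounds of Abboud, Bringmann, Hermelin \& Shabtay
for Subset Sum \cite{ABHS} and for scheduling problems \cite{ABHS2}.
Those bounds are at most linear in the sum of the input numbers, and Subset Sum indeed has
a randomized algorithm that is near-linear in this sum \cite{Bri}.
In {\wtree} the sum of the input numbers is $2r-2$, so a bound of that kind says nothing.

\subsection{The hypothesis and the result}
A \emph{branching program} on $\nu$ Boolean variables is a layered digraph with a start
vertex on the first level and an accepting vertex on the last level.
Every layer of arcs queries one variable, and its arcs are labeled $0$ or $1$.
The program may be nondeterministic.
It is \emph{satisfiable} if some assignment agrees with all labels on some path from the
start vertex to the accepting vertex.
Its \emph{size} is the larger of its length and its width.
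We use an assumption of the type proposed by Abboud, Hansen, Vassilevska Williams \&
Williams \cite{AHVW}.
\begin{quote}
{\sc Branching program hypothesis:}
There is no $\delta>0$ such that, for every size bound $2^{o(\nu)}$, satisfiability of
branching programs of that size can be decided in time $O(2^{(1-\delta)\nu})$.
\end{quote}
Such programs simulate all Boolean formulas of size $2^{o(\nu)}$; see \cite{AHVW}.
The hypothesis therefore follows from the Strong Exponential Time Hypothesis.
It does not require any hardness of $k$-SAT, which matters in view of the recently announced
SAT algorithms mentioned in \cite{Bart}.
We are not aware of an algorithm that refutes it.

Let $b$ denote the number of degrees that are at least three.
Under the hypothesis, we prove in Theorem~\ref{th:main} that {\wtree} cannot be solved in time
$O(r^{1+10^{-8}})$, and cannot be solved in time $O(r\,b^{1/2-\eps})$.
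For comparison, dynamic programming takes time $O(rb)$.

Section~\ref{sec:structure} rewrites the problem as a sum of squares over sign sequences.
Section~\ref{sec:net} turns a branching program into many small networks that all inspect
the same large number.
Two ideas in that section are borrowed.
One is the recursive construction for parametric shortest paths of Carstensen \cite{Car} and
Mulmuley \& Shah \cite{MS} (see also \cite{GR}), which we modify so that the optimal cost is
one fixed quadratic at all relevant parameter values.
The other is the use of Behrend's construction \cite{Beh} as a consistency test, as in
\cite{ABHS}.
Sections~\ref{sec:block} and \ref{sec:constr} encode the networks in a degree sequence, and
Section~\ref{sec:proof} proves the reduction correct.

\medskip
\section{Structure of the objective function}
\label{sec:structure}
Let the non-leaf degrees be $\alpha_j+1$, where $\alpha_1\ge\cdots\ge\alpha_n\ge1$.
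Then $r=2+\sum\alpha_j$.
By \cite{Shi} and \cite[Theorem~3.2 and Section~5]{CSWW}, some maximizer is a caterpillar
whose degrees first weakly decrease and then weakly increase along the backbone.
Such a caterpillar is described by signs $s_1,\ldots,s_{n-1}$:
\emph{item} $j$ takes the leftmost free backbone position if $s_j=1$, and the rightmost one if
$s_j=-1$.
Put
\[ D_j=\sum_{i\le j}s_i\alpha_i,\qquad M_j=\sum_{i>j}\alpha_i,\qquad
g_j=\alpha_j-\alpha_{j+1},\qquad \kappa_j=M_{j+1}/\alpha_{j+1}. \]
We say that \emph{slot} $j$ follows item $j$ and has \emph{gap} $g_j$.

Every edge contributes to the Wiener index the product of the sizes of its two sides.
For the backbone edge on the inner side of item $j$ this product is
$(r^2-(M_j-s_jD_j)^2)/4$.
We substitute $2s_jD_j=(D_j^2-D_{j-1}^2+\alpha_j^2)/\alpha_j$ and sum over $j$.
The Wiener index then becomes an easily computed constant minus $E/4$, where
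\begin{equation}
\label{eq:E}
E=\sum_{j=1}^{n-1}\gamma_jD_j^2,\qquad
\gamma_j=M_j\Bigl(\frac1{\alpha_{j+1}}-\frac1{\alpha_j}\Bigr)=1+\kappa_j-\kappa_{j-1}\ge0.
\end{equation}
So we have to minimize $E$.
Since $\gamma_j=0$ for $j>b$, a dynamic program over the pairs $(j,D_j)$ as in \cite{CSWW}
does this in time $O(rb)$.

\begin{lemma}
\label{le:id}
Let $0\le p<q<n$.
Put $t_j=s_{p+1}+\cdots+s_j$ and $\delta_j=D_p+\sum_{i=p+1}^jg_it_i$.
Then $D_j=\delta_j+\alpha_{j+1}t_j$, and
\[ \sum_{j=p+1}^q\gamma_jD_j^2~=~\sum_{j=p+1}^q(\delta_j^2+M_jg_jt_j^2)
+\kappa_q\delta_q^2-\kappa_p\delta_p^2. \]
\end{lemma}
\proof
Induction gives $D_j=\delta_j+\alpha_{j+1}t_j=\delta_{j-1}+\alpha_jt_j$.
Hence $D_j^2/\alpha_{j+1}-D_j^2/\alpha_j=
\delta_j^2/\alpha_{j+1}-\delta_{j-1}^2/\alpha_j+g_jt_j^2$.
Multiply by $M_j$ and sum.
\qed

\medskip
We call $\delta_j$ the \emph{counter}.
The \emph{energy} of a set of slots is the sum of their terms $\delta_j^2+M_jg_jt_j^2$.

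\medskip
\section{From branching programs to networks}
\label{sec:net}
Fix an even constant $k_0\ge200$, and consider a branching program of size $Z=2^{o(\nu)}$
with $\nu$ large.
For a power $w$ of $8$ define
\begin{align*}
&K=w^{k_0},\qquad a=K^{10^7},\qquad N=Kw^{10}a,\qquad R=a\sqrt K,\\
&U=a/K^{10},\qquad V=a/K^{100},\qquad G=a/K^{1000},\qquad T=a/K^{10^4},\\
&H=a/K^{10^5},\qquad T_0=Kw^7H,\qquad S=a/K^{10^6}.
\end{align*}
All of these are powers of two.
We take the least $w$ with $KR/w^{28}\ge2^\nu$, so that $w=2^{\Theta(\nu)}$.
The notation $\OO(\cdot)$ hides factors $w^{o(1)}$.
Thus $Z$ and $\log a$ are $\OO(1)$.

We use the seven ranges
\begin{align*}
&I_1=[S,H),\quad I_2=[wH,T_0/w),\quad I_3=[wT_0,T/w),\quad I_4=[T,V/w),\\
&I_5=[wV,U/w),\quad I_6=[wU,a/w^5),\quad I_7=[2a,R).
\end{align*}
Let $u=w^{1/3}$, and let the constant $m_0$ be least with $u^{m_0}\ge R/S$.
Let $B=c_0u$, where $c_0\ge32m_0$ is a constant power of two.
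A \emph{place} is a number $2^jS$ that lies in one of the ranges and satisfies
$(j\bmod\log_2B)<\log_2u$.
In particular $S$ is a place.
Let $X$ be the set of all sums $\sum\pm p$ taken over all places $p$.
For $x\in X$, let $x_i$ be the part of the sum that comes from $I_i$.

The ranges omit a factor $2w^{13}$ of $[S,R)$, so $|X|\ge R/(Sw^{14})$.
For $x\in X$, the integer $\hat x=(x-\min X)/(2S)$ has the form
$\sum_{j=1}^{m_0}\hat x_jB^{m_0-j}$ with digits $0\le\hat x_j<u$.

Our first gadget reads these digits with little memory.
Write $B_j=B^{m_0-j}$.
We define layered digraphs ${\cal R}_j(\gamma)$ with the vertices $0,\ldots,m_0u$ on every
level, and with arc costs that depend on a real number $\hat y$.
The graph ${\cal R}_0(\gamma)$ has the arcs $z\to z$ of cost $(\hat y-\gamma z)^2$.
For $j\ge1$ put $\gamma'=2(\gamma-B_j)$ and $\gamma''=2B_j$.
A \emph{half} is the concatenation of
\begin{itemize}
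\itemsep=-0.3ex
\item a copy of ${\cal R}_{j-1}(\gamma')$ with halved costs;
\item the arcs $z\to z+v$ for $0\le v<u$, of cost $-\frac14(\gamma'z-\gamma''(z+v))^2$;
such an arc \emph{claims} that $\hat x_j=v$;
\item a copy of ${\cal R}_{j-1}(\gamma'')$ with halved costs.
\end{itemize}
The graph ${\cal R}_j(\gamma)$ is a half followed by its mirror image, with all costs halved
once more.
A path is \emph{honest} if all its claims are true.

\begin{lemma}
\label{le:read}
Let $|\hat y-\hat x|\le1/c_0$ and $|\gamma|\le4B_j/B$, and put
$\hat y_j=\hat y-\sum_{i\le j}\hat x_iB_i$.
An honest path through ${\cal R}_j(\gamma)$ that starts in $z$ also ends in $z$, and it costs
$(\hat y_j-\gamma z)^2$.
Every other path costs at least $B_j^2/8$.
\end{lemma}
\proof
The case $j=0$ is clear.
Let $j\ge1$.
As $|\gamma'|,|\gamma''|\le4B_j$, the statement applies to the smaller copies.
Consider a path through a half that starts in $z$ and claims the value $v$ on its middle arc.
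If it is dishonest in one of the two copies, it costs at least
$B_{j-1}^2/16-(4m_0uB_j)^2\ge B_j^2$.
Otherwise it ends in $z+v$, and the identity
$\frac12e^2+\frac12f^2-\frac14(e-f)^2=(\frac{e+f}2)^2$ gives it the cost
\[ \bigl(\hat y_j-\gamma z+(\hat x_j-v)B_j\bigr)^2. \]
We have $|\hat y_j-\gamma z|\le(2+4m_0)B_j/c_0\le B_j/2$, so this cost is at least $B_j^2/4$
if $v\ne\hat x_j$.
Now apply these facts to the first half and, reading backwards, to the second half.
\qed

\medskip
A \emph{network} is a layered digraph with $L$ layers of arcs and without parallel arcs.
It has at most $w$ vertices per level, and one vertex on the first and on the last level.
Every arc $e$ carries an integer \emph{shift} $\eta_e$ and rationals $\xi_e,c_e$.
Given $\theta\ge0$, a number $x\in X$, and arcs $e_1,\ldots,e_L$ from the successive layers,
put $y_i=x+\eta_{e_1}+\cdots+\eta_{e_i}$ and
\[ {\rm val}=\theta x^2+\sum_{i=1}^L(c_{e_i}+2\xi_{e_i}y_{i-1}),\qquad {\rm drift}=y_L-x. \]
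A \emph{path} always runs from the first level to the last one.

\begin{proposition}
\label{pr:net}
One can construct $K$ networks with a common $L=\OO(1)$ and a common $\theta$ such that the
following holds.
\begin{itemize}
\itemsep=-0.3ex
\item[(i)] All shifts are multiples of $w$.
Moreover $|\eta_e|\le S/w^{12}$, $|\xi_e|\le a^{1/3}$, and $|c_e|,\theta R^2\le a^{4/3}$.
\item[(ii)] Every path has ${\rm val}\ge0$ for every $x\in X$.
\item[(iii)] If the program is satisfiable, then some path in some network has drift $0$ and
${\rm val}\le N$ for some $x\in X$.
Otherwise every path of drift $0$ has ${\rm val}\ge w^2N$ for all $x\in X$.
\end{itemize}
\end{proposition}
\proof
After padding, we split the variables into three classes.
The first $\log_2K$ variables are fixed by the index of the network.
The next $\log_2|X|$ variables are the signs in $x$; they are grouped according to the digits
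$\hat x_j$.
The last $\log_2(S/w^{14})$ variables are \emph{free}, and they form a constant number of
groups of $\log_2u$ variables.

Each network simulates the program layer by layer.
For a variable of the first class it keeps the arcs with the correct label.
For any other variable it first chooses a value $v\in[0,u)$ for the group of the variable and
stores it in the vertex.
It then tests $v$ as described below.
Finally it makes a step of the program that agrees with $v$, and forgets $v$.

If the group is the digit $\hat x_j$, the test is a passage through ${\cal R}_{m_0}(0)$ from
vertex $0$ to vertex $0$.
We delete all arcs that claim a value other than $v$ for $\hat x_j$, and multiply the costs by
$w^3N$.
We use $\hat y=(y-\min X)/(2S)$, where $y$ is the current $y_i$.
There are no shifts inside the passage, and (i) gives $|\hat y-\hat x|=\OO(w^{-12})$.
By Lemma~\ref{le:read}, the test can be passed at cost at most $N/w$ if $v=\hat x_j$.
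Otherwise it costs at least $w^3N/8$, and its cost is never negative.
The width is at most $Zu(m_0u+1)\le w$.

For a free group we use shifts.
Let $k\to\infty$ slowly enough that $Z^k=u^{o(1)}$.
Write $v$ with digits $v_0,\ldots,v_{k-1}$ in base $u_0=\lceil u^{1/k}\rceil$, and put
\[ h(v)=\sum_iv_i(Zu_0)^i+(Zu_0)^k\sum_iv_i^2~\le~u^{1+o(1)}. \]
For $m\le Z$, the equation $h(v^1)+\cdots+h(v^{m-1})=(m-1)h(v^m)$ involves no carries.
By strict convexity it holds only if $v^1=\cdots=v^m$.
Suppose that free group number $g\ge0$ is queried $m$ times.
Choosing $v$ has shift $w(4Z\max h)^gh(v)$ at the first $m-1$ queries, and $-(m-1)$ times this
amount at the last one.
These shifts are $\OO(S/w^{13})$.
The drift is zero exactly if every free group receives the same value at all its queries.

Thus the total cost of the tests has the properties (ii) and (iii).
The cost of an arc in layer $i$ is $\theta_iy_{i-1}^2$ plus an affine function of $y_{i-1}$,
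where $\theta_i$ depends only on $i$.
Substituting $y_{i-1}^2=x^2+\sum_{j<i}(2\eta_{e_j}y_{j-1}+\eta_{e_j}^2)$ brings the total cost
into the form val.
Then $|\xi_e|=\OO(w^4NR/S^2)$ and $|c_e|,\theta R^2=\OO(w^4NR^2/S^2)$, which gives (i).
\qed

\medskip
\section{A building block}
\label{sec:block}
A \emph{block} has two scales $(U_0,W)$ and $m=\OO(1)$ \emph{bits}.
Bit $i$ has an integer \emph{step} $d_i$, a \emph{rate} $\lambda_i$, and a \emph{price} $c_i$.
Rates and prices that we do not mention are zero.
We make $m$ odd by adding a bit with step $0$ if necessary.

The block consists of $\ell=10m+6$ consecutive items.
Its even slots have gap $U_0$.
Its odd slots have first the gaps $0,W$, then for $i=1,\ldots,m$ the gaps
\[ U_0+u_i,\qquad 2U_0+u_i,\qquad 2W,\qquad 2U_0+v_i,\qquad U_0+v_i-d_i, \]
and finally the gap $W$.
The integers $u_i,v_i$ are chosen below.
The block is \emph{regular} under a sign sequence if there are
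$\mu,\beta_1,\ldots,\beta_m\in\{\pm1\}$ such that
\begin{itemize}
\itemsep=-0.3ex
\item $t_j=0$ on all even slots;
\item $t_j$ equals $\beta_i,-\beta_i,\beta_i,-\beta_i$ on the four gaps of bit $i$ that
involve $U_0$;
\item if $W>0$, then $t_j$ alternates $\mu,-\mu,\ldots$ on the gaps $W,2W,\ldots,2W,W$.
\end{itemize}
In that case let $Y_0$ be the counter on entry, and put $Y_i=Y_{i-1}+\beta_id_i$.
The counter on exit is $Y_m$.

\begin{lemma}
\label{le:block}
(a) There are $u_i,v_i=\OO(1+|d_i|+|\lambda_id_i|+|c_i|/W)$ and a constant $C$ such that the
energy of a regular block is
\[ C+\ell Y_m^2+\sum_i\lambda_i(Y_i^2-Y_{i-1}^2)+\mu\sum_ic_i\beta_i+\OO(W+\max_i|Y_i|). \]
For $W=0$, zero prices, integer rates and even steps, this holds exactly, with $v_i=0$ and with
$u_i=\OO(|d_i|+|\lambda_id_i|)$ a multiple of $d_i/2$.

(b) Suppose that $U_0=wW\le N/w$, that $d_i,u_i,v_i=\OO(W/w)$, and that $M_j\ge N$ in the block.
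If the counter is $\OO(W/w)$ on entry or on exit, then an irregular block has energy at least
$C+W^2/2$.
\end{lemma}
\proof
(a) Put $W_i=(-1)^{i-1}\mu W$.
The counter takes the values $Y_0$ and $Y_0+W_1$, and then for each bit the values
\begin{align*}
&Y_{i-1}+W_i+\beta_i(U_0+u_i),\qquad Y_{i-1}+W_i-\beta_iU_0,\qquad Y_{i-1}-W_i-\beta_iU_0,\\
&Y_{i-1}-W_i+\beta_i(U_0+v_i),\qquad Y_i-W_i.
\end{align*}
Each value occurs on two slots.
Up to a constant, the squares add up to
\begin{align*}
&\ell Y_m^2-\sum_i(10i+2)(Y_i^2-Y_{i-1}^2)+4\sum_i\beta_i(u_i+v_i)Y_{i-1}\\
&\qquad+4\sum_i\beta_i(u_i-v_i)W_i-4\mu W\sum_{i\rm~odd}\beta_id_i.
\end{align*}
Since $Y_i^2-Y_{i-1}^2=2\beta_id_iY_{i-1}+d_i^2$, we take $u_i+v_i=(\lambda_i+10i+2)d_i/2$.
We choose $u_i-v_i$ so as to produce the price, and then round to integers.

(b) If $t_j\ne0$ on an even slot, then $\sum M_jg_jt_j^2$ exceeds its regular value by at least
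$4NU_0$.
The rest of $C$ is only $\OO(U_0^2)$.
So let $t_j=0$ on the even slots, and hence $t_j=\pm1$ on the odd ones.

Write $\delta_j=Q_jU_0+\OO(W)$ with integers $Q_j$.
Then $Q_j$ is odd at the first four values of every bit, and even elsewhere.
Therefore $\sum Q_j^2$ is minimal exactly if these numbers are $\pm1$ and $0$, respectively.
This is the second condition of regularity, and violating it costs $(1-o(1))U_0^2$.

If the second condition holds, the terms involving $U_0$ are constant as in (a).
Apart from them, the counter is within $\OO(W/w)$ of a multiple of $W$.
This multiple is odd between the two gaps $W$ and even elsewhere.
The same parity argument shows that violating the third condition costs $(1-o(1))W^2$.
\qed

\medskip
\section{The degree sequence}
\label{sec:constr}
In decreasing order, the items form a \emph{head}, a \emph{body}, an \emph{amplifier} and a
\emph{tail}.
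The head puts some $x\in X$ into the counter.
The body contains the $K$ networks.
The amplifier and the tail take $x$ out again.
The point is that $x$ may be $\sqrt K$ times larger than the items of the body.
Such a large counter would normally dictate all signs in the body.
The amplifier cancels this influence, and the tail charges a price for deviating from a fixed
sign pattern.

We define the parts from the smallest items upwards, mostly by their gaps.
In the first three parts, $t_j$ and $\delta_j$ refer to Lemma~\ref{le:id} with $p=0$.
Put
\[ \omega=T_0/4,\qquad \lambda=K^3G/T,\qquad P=K^3aU/(wH),\qquad a'=a/2+1. \]
Note that $|Px_2|\le PT_0/w=o(a^2/K^5)$.

\subsection{The tail}
The tail consists of $2\sqrt K$ items of value $2a'$, then a run of items of value $a'$, then a
block with scales $(a/w,a/w^2)$, and finally $N_1$ items of value $1$.
The block has a bit with step $-p$ for every place $p$ in $I_2\cup I_5\cup I_6$.
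For $p\in I_2$ its price is $Pp$.
There is one more bit, the \emph{master}, with step $-\omega$ and price $-a^2/K^4$.

Let $M$ be the total value of the block and the ones.
We choose $N_1\in[N,N+2a')$ so that $2a'$ divides $M$, and we give the second run the even
length $M/a'-2$.
Let $j_1,j_2$ be the last slots of the two runs, and let $E_\tl$ be the part of (\ref{eq:E})
that belongs to the tail.
In the block we use Lemma~\ref{le:id} with $p=j_2$, and $\delta_*$ denotes the counter on exit.

The tail is \emph{regular} if $D_{j_1}=D_{j_2}$, the block is regular with some sign
$\mu=\mu'$, and the master bit equals $\mu'$.
For $i=2,5,6$ we then write $-z_i$ for the sum of the signed steps that belong to $I_i$.

\begin{lemma}
\label{le:tail}
There are constants $C_\tl$ and $N'=N+O(a)$ such that a regular tail satisfies
\[ E_\tl=C_\tl+\mu'Pz_2+N'\delta_*^2+\OO(N),\qquad
D_{j_1}=z_2+z_5+z_6+\mu'\omega+\delta_*. \]
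An irregular tail has $E_\tl>C_\tl+a^2/K^4$.
\end{lemma}
\proof
Put $C_\tl=C-a^2/K^4=\OO(Na/w)$, with $C$ from Lemma~\ref{le:block}.
We have $\gamma_{j_1}=M/a'-1$, $\gamma_{j_2}\ge M/a'$, and
$\gamma_{j_1}+\gamma_{j_2}=\kappa_{j_2}$.
If $D_{j_1}\ne D_{j_2}$, then they differ by at least $a'$, and $E_\tl=\Omega(Na)$.
Otherwise Lemma~\ref{le:id} shows that $E_\tl$ is the energy of the block plus
$(N_1-1)\delta_*^2$.
If this is at most $C_\tl+a^2/K^4$, then $|\delta_*|\le\sqrt a$, and the block is regular by
Lemma~\ref{le:block}(b).
The rest follows from Lemma~\ref{le:block}(a), as a wrong master bit costs $2a^2/K^4$.
\qed

\subsection{The amplifier}
The amplifier is a block of length $\ell_\am$ with scales $(U,0)$.
Let $H_1$ be the least power of two with $H_1\ge16(L+2)H$.
The bits have the steps $-p$, where $p$ runs first through all powers of two in $[S,H_1)$, then
through the places in $I_3$, and then through the places in $I_4$.
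The bits of the second group have rate $-\lambda$.
In the regular case, the sums of the signed steps of the three groups are called
$-z_1,-z_3,-z_4$.

We make one modification.
Let $q_j\in\{0,1,2\}$ be the coefficient of $U$ in the $j$-th gap of the block.
We increase this gap by $jq_jV$.
The signed coefficients $1,-2,0,2,-1$ of a bit annihilate all quadratic polynomials in $j$.
So in the regular case, the resulting changes of the counter stay within the bit and sum to
zero.
Hence Lemma~\ref{le:block}(a) still holds exactly, with some constant $C_\am=\OO(NU)$.

All items of the amplifier are $a+\OO(U)$, and they are congruent to $\OO(H)$ modulo $T_0$.
Moreover $d_i,u_i=\OO(V/w)$.
At the last slot of the amplifier we have $\kappa_j=:\kappa=2N/a+O(\sqrt K)$.

\subsection{The body}
The body has $n_0=2Kw^4$ items, which are split into \emph{cells} of $16$.
Its \emph{reference signs} $s^0_j$ are $+,-,+,-,\ldots$, so that $t^0_j=1$ on odd slots and
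$t_j^0=0$ on even slots.
An item is \emph{flipped} if $s_j\ne s_j^0$.
The \emph{depth} of a slot is its number when the slots of the body are counted backwards
from $1$.
The last slot of every cell is a \emph{wall}.
Put $\rho_k=(K+k)w^4$ for $1\le k\le K$.

Number the vertices on each level of network $k$ from $0$.
The \emph{code} of a vertex is its number on even levels, and $w$ times its number on odd
levels.
For an arc $e$ let $e^-,e^+$ be the codes of its start and end, and put $\pi_e=e^+-e^-$.
Within a layer the $\pi_e$ are distinct, and $|\pi_e|<w^2$.

Every arc $e$ in layer $i$ of network $k$ yields an \emph{option}.
It occupies items $2,\ldots,11$ of the cell whose sixth slot has depth
$\rho_e=\rho_k-iw^3+16\pi_e+11$.
With $p_i=S/w^6+iS/w^9$ we define
\[ q_e=1,\quad h_e=4H,\quad \hat\eta_e=p_ie^+-p_{i-1}e^-,\quad
o_e=S/w^2+iS/w^3+\hat\eta_e+\eta_e. \]
Every network also gets a \emph{closing option} $e$ in layer $i=L+1$.
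It occupies items $3,\ldots,12$ of the cell whose seventh slot has depth
$\rho_e=\rho_k-(L+1)w^3+10$.
It has $q_e=-L$, $o_e=S/w$ and $\eta_e=\hat\eta_e=0$.
A multiple $h_e$ of $4S$ and a remainder $0\le\xi_e<4S\rho_e$ are determined by
\[ 4H\sum_{i=1}^L(\rho_k-iw^3+11)+\rho_eh_e+\xi_e=4(L+2)Hn_0. \]
Then $4H\le h_e\le8(L+2)H$.
For all options of network $k$ put
\begin{equation}
\label{eq:dsig}
d_e=q_eG(1-\rho_k/\lambda)+h_e+o_e,\qquad \sigma_e=\rho_e(q_eG+h_e)+\xi_e.
\end{equation}
With $\Gamma=16(G+4H)$, the options in layer $i\le L$ have
\[ d_e=\bar d_{k,i}+\eta_e+\hat\eta_e,\qquad \sigma_e=\bar\sigma_{k,i}+\Gamma\pi_e+\xi_e, \]
where $\bar d_{k,i}$ and $\bar\sigma_{k,i}$ do not depend on $e$.
For the closing option we write $\bar\sigma_{k,L+1}=\sigma_e$.
By construction, $\sigma^*=\sum_{i=1}^{L+1}\bar\sigma_{k,i}=\OO(w^3G)$ does not depend on $k$.
Let $o^*=S/w+\sum_{i=1}^L(S/w^2+iS/w^3)$.

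The first and the last item of an option are \emph{active}, and all other items of the body are
\emph{passive}.
Going backwards through the body, we choose the values by the following rules.
\begin{itemize}
\itemsep=-0.3ex
\item A passive item is congruent to $-s_j^0wH$ modulo $T_0$.
\item The first item of option $e$ is congruent to ${\rm sgn}(q_e)h_e/4$ modulo $T_0$, and it
exceeds the last one by $|d_e|/2$.
The eight items between them are equally spaced, up to errors of at most $T_0$.
\item A wall of depth $\rho$ has its gap in $wG(1-\rho/\lambda)+[0,T_0)$.
All remaining gaps lie in $[0,T_0)$.
\end{itemize}
Lemma~\ref{le:tune} will move the residues of some passive items by at most $H$.
Flipping item $j$ changes $D$ by $-2s^0_j\alpha_j$.
Modulo $T_0$ this is a positive number, which we call the \emph{content} of the item.
Since $2T_0$ divides $G/\lambda$, the active items of option $e$ have contents $h_e/2$ and
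$h_e/2+o_e$, both at least $H$.
Passive items have content $2wH+O(H)$.

In the following formulas all indices range over the body.
Put
\begin{align*}
&f_j=-\sum_{i>j}g_it_i^0,\qquad \phi_j=\sum_{i\le j}g_i(t_i-t_i^0),\qquad
F=\sum_jf_j,\qquad \sigma=\sum_j\phi_j,\\
&\Psi=\sum_j\bigl(2f_j\phi_j+\phi_j^2+M_jg_j(t_j^2-(t_j^0)^2)\bigr),
\end{align*}
and let $\Delta$ be the last $\phi_j$.
Suppose that $t=0$ on entry, and that the reference signs would give the exit counter $Y$.
Then $\delta_j=Y+f_j+\phi_j$, and the body has energy
\begin{equation}
\label{eq:body}
E_\bd=C_\bd+n_0Y^2+2YF+2Y\sigma+\Psi
\end{equation}
with a constant $C_\bd=O(NU)$.
The gaps of the body sum to $O(n_0wG)=o(K^2G)$, and $M_j=2N(1+O(1/w))$ throughout the body.

To \emph{select} an option means to flip its two active items.
We prescribe what this should cost.
Put $\chi_i=-2\sum_{j=i}^Lj$ for $i\le L$, and $\chi_{L+1}=\sum_{j=1}^Lj^2$.
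For an option $e$ in layer $i$ of network $k$ define
\begin{align*}
\Xi_{k,i}&=G^2\bigl((\rho_k-iw^3)\,q_e(q_e+2i-2)+w^3\chi_i\bigr),\\
\psi_e'&=\Xi_{k,i}-2\sigma_e\sum_{j<i}\bar d_{k,j}
-2(\eta_e+\hat\eta_e)\sum_{j>i}\bar\sigma_{k,j}+\psi''_e.
\end{align*}
Here $\psi''_e=0$ for a closing option, and for an arc
\begin{align*}
\psi''_e&=c_e+\Gamma\bigl(p_{i-1}(e^-)^2-2p_{i-1}e^-e^++p_i(e^+)^2\bigr)\\
&\qquad+2\Gamma\eta_ee^+-2\xi_e(p_{i-1}e^-+\omega-o^*).
\end{align*}
Summation by parts and (\ref{eq:dsig}) give
\begin{equation}
\label{eq:psi}
\sum_{i=1}^{L+1}\Xi_{k,i}=0,\qquad \psi'_e=G^2(q_e^2\rho_e+w^3\chi_i)+\OO(w^2G^2).
\end{equation}
Finally let $\psi_e=\frac{52}9NG+\psi'_e$ for an arc, and $\psi_e=\frac{16}9LNG+\psi'_e$ for a
closing option.

\begin{lemma}
\label{le:tune}
The passive items inside the options can be moved by $\OO(G/w)$, and their residues by at most
$H$, so that selecting any set $\cal F$ of $\OO(1)$ options gives
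\[ \Delta=\sum_{e\in\cal F}d_e,\quad \sigma=\sum_{e\in\cal F}\sigma_e+\OO(1),\quad
\Psi=\sum_{e\in\cal F}\psi_e+2\sum_{\substack{e,e'\in{\cal F}\\ \rho_e>\rho_{e'}}}d_e\sigma_{e'}+\OO(N). \]
\end{lemma}
\proof
Selecting $e$ adds $d_e$ to all $\phi_j$ behind the option.
So it suffices to achieve $\sigma=\sigma_e+O(1)$ and $\Psi=\psi_e+O(N)$ for ${\cal F}=\{e\}$.
These two quantities do not depend on the items in front of the option.
We therefore treat the options from the last one to the first one.

Let $s={\rm sgn}(q_e)$, and let $\bar\alpha$ be the mean of the two active items.
Selection adds $2s$ to $t_j$ on nine slots.
This gives $\sigma=\rho_ed_e+2s\sum(\bar\alpha-\alpha_j)$, summed over the eight inner items.
The residues of these items cancel.
Hence $\sigma-\sigma_e$ is $\OO(n_0T)$, and it is congruent to $O(n_0S)$ modulo $2T_0$.
We remove this difference by moving item $8$ of the cell.
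Its residue changes by $O(n_0S)=o(H)$.

On the nine slots, $t_j^2$ grows by $4$ if $j$ is even and by $4+4s$ if $j$ is odd.
The gaps there are close to $|q_e|G/18$.
The other terms of $\Psi$, and also $\psi'_e$, are $O(K^3G^2)$.
So at this point $\Psi=\psi_e+\OO(NG/w)$.

We now use two moves that leave $\sigma$ unchanged.
Raising item $5$ by one and lowering item $6$ by one changes $\Psi$ by $(16s+o(1))N$.
Raising item $5$ and lowering item $7$ changes $\Psi$ by $(8s+o(1))a$, because consecutive $M_j$
differ by $(1+o(1))a$.
Both moves can be reversed.
The first move, applied in multiples of $T_0$, brings the error down to $O(NT_0)$.
The second move, applied in multiples of $T_0$, brings it down to $O(aT_0)$.
Then $O(aT_0/N)=o(H)$ single first moves bring it down to $O(N)$.
All gaps inside the option stay positive.
\qed

\subsection{The head}
For $x\in X$ put $x'=x-x_1$, $x''=x'-x_3$, $x'''=x''-x_4$, and $Y=x+\omega-o^*$.
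The head has to cancel the function
\begin{align*}
\Phi(x)&=n_0Y^2+2Y(F+\sigma^*)+\lambda\bigl((x'+\omega)^2-(x''+\omega)^2\bigr)\\
&\qquad+(\ell_\am+\kappa)(x'''+\omega)^2+4N'x_7^2/a^2+Px_2-\theta x^2.
\end{align*}
It is a block of length $\ell_\hd$ with scales $(N/w,N/w^2)$.
Let $A=w^5\sqrt K$.
The bits come in six groups.
The first group has the steps $Ap$ and the second group has the steps $-(A-1)p$, for the places
$p\in I_7$.
The other four groups have the steps $p$ for the places in $I_2\cup I_5\cup I_6$, in $I_4$, in
$I_3$, and in $I_1$.
Last comes a master bit with step $d_0=\omega-o^*-\sum_\bd g_jt_j^0$ and price $-a^2/K^4$.

Reversing all signs does not change $E$, so we assume $\mu=1$ whenever this block is regular.
The head is \emph{regular} if its block is regular, the first two groups carry the same bits,
and the master bit is $1$.
Then the six groups end with the counters $Ax_7,x_7,x''',x'',x',x$ for some $x\in X$, and the
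number $Y$ in (\ref{eq:body}) is the one just defined.

The function $\Phi(x)+\ell_\hd(x+d_0)^2$ is a linear combination of the squares of
$x_7,x''',x'',x',x$, plus an affine function of the bits.
We write each such square $y^2$ as $(y^2-x_7^2)+A^{-2}(Ax_7)^2$ and telescope.
This yields rates and prices for which the energy of a regular head is
\begin{equation}
\label{eq:head}
E_\hd=C_\hd-\Phi(x)+\OO(N).
\end{equation}
The rates in the six groups are $O(N/(aA^2))$, $0$, $O(N/a)$, $O(n_0)$, $O(\lambda)$, $O(n_0)$.
So all $|d_i|$ and $|\lambda_id_i|$ are $O(N/w^5)$.
The prices other than that of the master sum to $o(a^2/K^5)$ in absolute value.
Hence both parts of Lemma~\ref{le:block} apply.

\begin{lemma}
\label{le:head}
Let $E'_\hd$ be the part of (\ref{eq:E}) that belongs to the head.
A regular head has $E'_\hd=C_\hd-Px_2+\OO(KNU)$.
An irregular head has $E'_\hd>C_\hd+a^2/K^4$.
\end{lemma}
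\proof
By Lemma~\ref{le:id}, $E'_\hd=E_\hd+\kappa'\delta^2$, where $\kappa'$ and $\delta$ belong to the
last slot of the head.
The $\gamma_j$ in the body and the amplifier sum to $\OO(NU/a^2)$.
By (\ref{eq:E}) this gives $\kappa'=n_0+\ell_\am+\kappa-\OO(NU/a^2)$.

An irregular block is covered by Lemma~\ref{le:block}(b).
If the block is regular but the first two groups differ, then the counter $y$ after them has
$|y|\ge Aa=w^5R$.
In this case $\kappa'\delta^2\ge Ny^2/a$, whereas the rates and prices contribute only
$\OO(NR^2/a+N|y|)$.
If the two groups agree, then $\kappa'\delta^2=\Phi(x)-Px_2+\OO(KNU)$.
This proves the formula, and a wrong master bit adds $(2-o(1))a^2/K^4$ to it.
\qed

\medskip
\section{Complexity of {\wtree}}
\label{sec:proof}
Put $C^*=C_\hd+C_\bd+C_\am+C_\tl$ and $E_0=C^*+\frac{68}9LNG$.
We show that the program is satisfiable if and only if some sign sequence has
\begin{equation}
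\label{eq:low}
E\le E_0+wN.
\end{equation}
Consider first a sign sequence that satisfies (\ref{eq:low}).
We will often \emph{compare digits}: if a sum is zero, and each term is a multiple of a number
that exceeds the total size of the later terms, then all terms are zero.

\paragraph{Step 1: Few items are flipped.}
We have $E\ge E'_\hd+E_\tl$ and $E_0=C_\hd+C_\tl+\OO(NU)$.
By Lemmas~\ref{le:tail} and \ref{le:head}, the head and the tail are regular, and
\[ P(\mu'z_2-x_2)+N'\delta_*^2\le\OO(KNU)=o(PwH). \]
Hence $\mu'z_2-x_2<wH$ and $|\delta_*|\le\sqrt a$.
Let $c\ge0$ be the total content of the flipped items, so that $c=O(n_0wH)=o(T_0)$.
Computing $D_{j_1}$ modulo $T_0$ from both sides gives
\[ x_2+\omega+c\equiv z_2+\mu'\omega+\OO(H)\pmod{T_0}. \]
As $2\omega=T_0/2$, this forces $\mu'=1$ and $c=z_2-x_2+\OO(H)$.
Since $z_2-x_2$ is a multiple of $2wH$, we obtain $z_2=x_2$ and $c=\OO(H)$.
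So no passive item is flipped, and only $\OO(1)$ active items are.
In particular $t_j=\OO(1)$ in the body and in the amplifier.

\paragraph{Step 2: The amplifier is regular.}
Let $\delta$ be the counter on exit from the amplifier.
Then
\[ \delta=x+Un_1+Vn_2+o(V),\qquad n_1=\sum q_jt_j,\quad n_2=\sum jq_jt_j, \]
where both sums run over the amplifier and are $\OO(1)$.
Next, $D_{j_1}-\delta$ is $a+2$ times an integer of size $\OO(\sqrt K)$.
Since $D_{j_1}=o(a)$ and $\delta=x_7+o(a)$, this integer is $-x_7/a$.
With $\zeta=\delta_*+2x_7/a=O(\sqrt a)$ we get
\[ \delta=x_7+z_6+z_5+x_2+\omega+\zeta. \]
Thus $(z_6-x_6)-Un_1+(z_5-x_5)-Vn_2=o(V)$.
Comparing digits gives $z_6=x_6$, $z_5=x_5$ and $n_1=n_2=0$.
Hence $\delta=x'''+\omega+\zeta$.

Now expand $(\ell_\am+\kappa)\delta^2+N'\delta_*^2$ in powers of $\zeta$.
The constant term occurs in $\Phi$.
In the linear term, the two leading parts $\pm4Nx_7\zeta/a$ cancel.
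By Lemma~\ref{le:id} we have $E=E_\hd+E_\bd+E_\am+\kappa\delta^2+E_\tl$, where $E_\am$ is the
energy of the amplifier.
So (\ref{eq:body}), (\ref{eq:head}) and Lemma~\ref{le:tail} yield
\begin{equation}
\label{eq:master}
\begin{split}
E&=C^*+\theta x^2+2Y(\sigma-\sigma^*)+\Psi+\Lambda\\
&\qquad+(1+o(1))N\zeta^2+\OO(N(1+|\zeta|)),
\end{split}
\end{equation}
where
$\Lambda=E_\am-C_\am-\ell_\am\delta^2-\lambda((x'+\omega)^2-(x''+\omega)^2)$.
The second line of (\ref{eq:master}) is at least $-\OO(N)$.
Also $2Y(\sigma-\sigma^*)+\Psi\ge-K^6aG$.
Therefore (\ref{eq:low}) implies $\Lambda\le o(U^2)$.

In the amplifier we have $\delta_j=x+Q_jU+\OO(V)$ with $Q_j=\sum_{i\le j}q_it_i$.
Moreover $\sum Q_j=(\ell_\am+1)n_1-n_2=0$.
It follows that
\[ \Lambda+C_\am=\sum M_jg_jt_j^2+U^2\sum Q_j^2+o(U^2). \]
For regular signs the right-hand side is $C_\am+o(U^2)$.
For irregular signs it is larger by at least $(1-o(1))U^2$, by the arguments for the first two
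conditions in Lemma~\ref{le:block}(b).
So the amplifier is regular.

Put $\Delta_i=z_i-x_i$ for $i=1,3,4$.
From $\delta=Y+\Delta-z_1-z_3-z_4$ and from Lemma~\ref{le:block}(a) we obtain
\begin{align}
\Delta-o^*&=\Delta_4+\Delta_3+\Delta_1+\zeta,\label{eq:Delta}\\
\Lambda&=\lambda\bigl(2(x'+\omega)\Delta_3+\Delta_3^2+2z_3(\Delta_4+\zeta)\bigr).\label{eq:Lambda}
\end{align}
Here $\Delta_4$ is a multiple of $T$.
Next, $\Delta_3=O(T/w)$ is a multiple of $wT_0$, and $\Delta_1=\OO(H)$ is a multiple of $2S$.

\paragraph{Step 3: The flips select options.}
The integer $\tau_j=(t_j-t_j^0)/2$ is constant on the nine slots of an option.
Give an option $e$ of network $k$ the weight $\tau_j|q_e|$ and the nominal depth $\rho_k$.
Give a wall the weight $2w\tau_j$, and let its nominal depth be its depth.
Let $n_3$ be the sum of all weights, and let $\Theta$ be the sum of their absolute values.
Let $n_4$ be the sum of the weights multiplied by the nominal depths.
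Then $\Theta=\OO(n_0w)$, and
\[ \Delta=Gn_3-Gn_4/\lambda+\OO(n_0T_0),\qquad \sigma=Gn_4+\OO(w^3G\Theta+T). \]
As $Gn_4/\lambda=o(T)$, equation (\ref{eq:Delta}) gives $\Delta_4=Gn_3$ and
$\Delta_3=-Gn_4/\lambda+\OO(n_0T_0)$.
By (\ref{eq:Lambda}), $\Lambda=-2xGn_4+o(aG)$.
This cancels the main term of $2Y\sigma$, and leaves
\[ 2Y(\sigma-\sigma^*)+\Lambda=\OO(w^3RG(\Theta+1))=o(NG(\Theta+1)). \]
On the other hand, $t_j^2-(t_j^0)^2$ is never negative, and it equals $4\tau_j^2$ on even slots.
All walls and at least four slots of every option are even.
Hence $\Psi\ge NG\Theta/2-K^6G^2$.
Now (\ref{eq:low}) and (\ref{eq:master}) give $\Theta=\OO(1)<w$.
So $\tau_j=0$ on all walls, and the flips select a set $\cal F$ of $\OO(1)$ options.

\paragraph{Step 4: One network is used, with one option in each layer.}
We apply Lemma~\ref{le:tune} and reduce (\ref{eq:Delta}) modulo $2S$.
This gives $\zeta=\sum_{\cal F}o_e-o^*$.
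Compare the digits at $S/w$, $S/w^2$, $S/w^3$ and $S/w^6$; the remaining terms are
$\OO(S/w^7)$.
We find that $\cal F$ consists of one closing option and $L$ arcs, that the layers of these arcs
sum to $1+\cdots+L$, and that $\sum\pi_e=0$.

Consequently $\Delta_4=0$, $\Delta_3=-Gn_4/\lambda$, and $\sigma-\sigma^*=Gn_4+\OO(n_0H)$.
By (\ref{eq:Lambda}) we get $2Y(\sigma-\sigma^*)+\Lambda=O(aT)=o(G^2)$.
Together with (\ref{eq:psi}) and (\ref{eq:master}) this shows
\[ \frac{E-E_0}{G^2}\ge\sum_{e,e'\in\cal F}q_eq_{e'}\min(\rho_e,\rho_{e'})
+w^3\sum_{e\in\cal F}\chi_{i(e)}-\OO(w^2), \]
where $i(e)$ is the layer of $e$.
The double sum equals $\sum_{j\ge1}(\sum_{e:\rho_e\ge j}q_e)^2$.
No nonempty proper subfamily of $1,\ldots,1,-L$ sums to zero.
So if $\cal F$ meets two networks, then the double sum is at least $w^4/2$.
The other terms are $\OO(w^3)$, and (\ref{eq:low}) fails.

Hence $\cal F$ lies in one network.
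Let $m_i$ count its options in the layers $1,\ldots,i$.
Up to $\OO(w^2)$, the right-hand side above is
$w^3\sum_{i\le L}(m_i^2-2im_i+i^2)$.
Thus $m_i=i$ for all $i$.

\paragraph{Step 5: The arcs form a path.}
Let $e_1,\ldots,e_L$ be the selected arcs, and index their data by $i$.
Now $\Delta_3=\Delta_4=0$, so that $\Lambda=O(N|\zeta|)$.
Moreover $\sigma-\sigma^*=\sum\xi_i+\OO(1)$.
By Lemma~\ref{le:tune}, the definition of $\psi'_e$, and (\ref{eq:psi}),
\[ \Psi=\tfrac{68}9LNG+\sum_i\psi_i''
+2\sum_{i<j\le L}(\eta_i+\hat\eta_i)(\Gamma\pi_j+\xi_j)+\OO(N). \]
Put $\epsilon_i=e_i^+-e_{i+1}^-$ for $i<L$.
Since $e_1^-=e_L^+=0$, expanding both sides confirms the identity
\begin{align*}
J&:=2\sum_{i<j}\hat\eta_i\pi_j
+\sum_i\bigl(p_{i-1}(e_i^-)^2-2p_{i-1}e_i^-e_i^++p_i(e_i^+)^2\bigr)\\
&\phantom{:}=\sum_{i,j<L}p_{\min(i,j)}\,\epsilon_i\epsilon_j.
\end{align*}
We insert the definition of $\psi''_i$ into (\ref{eq:master}) and arrive at
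\begin{equation}
\label{eq:final}
\begin{split}
E&=E_0+{\rm val}+\Gamma J+2\Gamma\sum_i\eta_i\Bigl(e_i^++\sum_{j>i}\pi_j\Bigr)\\
&\qquad+2\sum_i\xi_i\Bigl(\sum_{j<i}\hat\eta_j-p_{i-1}e_i^-\Bigr)\\
&\qquad+(1+o(1))N\zeta^2+\OO(N(1+|\zeta|)).
\end{split}
\end{equation}
The $p_i$ increase in steps of $S/w^9$, so $J\ge(S/w^9)\sum_i(\sum_{j\ge i}\epsilon_j)^2$.
If the arcs do not form a path, then $\Gamma J\ge\Gamma S/w^9\ge a^{1.8}$.
By Proposition~\ref{pr:net}(i), val and the two sums in (\ref{eq:final}) contribute only
$\OO(\Gamma S/w^{10}+a^{3/2})$.
This contradicts (\ref{eq:low}).

So the arcs form a path.
Then $J$ and the two sums vanish, $\zeta$ is the drift of the path, and
\begin{equation}
\label{eq:path}
E=E_0+{\rm val}+(1+o(1))N\zeta^2+\OO(N(1+|\zeta|)).
\end{equation}
We have ${\rm val}\ge0$, and $\zeta$ is a multiple of $w$.
Hence (\ref{eq:low}) forces $\zeta=0$ and ${\rm val}<w^2N$.
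By Proposition~\ref{pr:net}(iii) the program is satisfiable.

\paragraph{The converse.}
Let the program be satisfiable, and take $x$ and a path from Proposition~\ref{pr:net}(iii).
Let the head be regular and produce $x$.
In the body, select the arcs of the path and the closing option of its network.
Let the amplifier and the block of the tail be regular, with $\mu'=1$, with master bit $1$, with
$z_i=x_i$ for $2\le i\le6$, and with $z_1=x_1+\sum h_e$.
This $z_1$ is available, as it is an odd multiple of $S$ in $(-H_1,H_1)$.
Give the first run of the tail the sign sum $-x_7/a$, which is even and at most $\sqrt K$ in
size.
Give the second run the sign sum $0$.
Then the tail is regular and $\zeta=0$.
All the structure that was used to derive (\ref{eq:path}) is present, and so
$E\le E_0+\OO(N)\le E_0+wN$.

\medskip
This establishes the correctness of the reduction, and it remains to count.

\begin{theorem}
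\label{th:main}
Assume the branching program hypothesis.
Then {\wtree} cannot be solved in time $O(r^{1+10^{-8}})$.
For every $\eps>0$, it also cannot be solved in time $O(r\,b^{1/2-\eps})$, where $b\ge1$ is the
number of degrees that are at least three.
\end{theorem}
\proof
The constructed instance has $r=O(N)$ and $b=O(N/a)=O(Kw^{10})$.
By the choice of $w$, we have $r=O(2^\nu w^{38}/\sqrt K)=O(2^\nu/w^{62})$.
The networks, the items larger than $1$, and the threshold $E_0$ can be computed with $O(K^3)$
arithmetic operations on numbers of $O(\nu)$ bits; in Lemma~\ref{le:tune} we use binary search.
Writing down the degree sequence takes time $\OO(r)$.
By Section~\ref{sec:structure}, the maximum Wiener index determines the minimum of $E$, and hence
decides satisfiability.

For the first statement take $k_0=200$.
Then $r^{10^{-8}}=O(w^{21})$, so the assumed algorithm runs in time $O(2^\nu/w)$.
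For the second statement we may assume $\eps\le1/2$, and we take $k_0\ge44/\eps$.
Then $r\,b^{1/2-\eps}=O(2^\nu w^{43}K^{-\eps})=O(2^\nu/w)$.
In both cases $w\ge2^{\delta\nu}$ for some $\delta>0$ that depends only on $k_0$, and not on the
size bound.
This contradicts the hypothesis.
\qed

\medskip
\section{Conclusions}
Under the branching program hypothesis, the running times $O(r\log r)$ and $O(r)$ proposed in
\cite{CSWW} cannot be attained.
The same instances show that, under this hypothesis, the {\wqap} with positive weights and points
$1,\ldots,n$ has no algorithm that is near-linear in $\sum\alpha_i$.

We have not tried to optimize the constant $10^{-8}$, and the true exponent of {\wtree} remains
open.
In terms of $b$, there is a gap between our lower bound of about $r\sqrt b$ and the upper bound
$O(rb)$.
For arbitrary points, we do not know whether the full factor $n^2$ in the time complexity
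$O(n^2\sum\alpha_i)$ is needed.

\end{document}
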